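# A Centered Potential: A Short Proof of the Logarithmic Variance Bound for Optimistic Portfolio Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimistic Follow-the-Regularized-Leader (OFTRL) selects portfolios with the help of a prediction of the next gradient. When the prediction is the average of past gradients, Shi and Palomar bounded its regret on $N$ assets over $T$ periods by $O(N\log(Q_{[T]}+\log T))$, where $Q_{[T]}$ is the variance of the gradients. Their proof requires a long comparison of matrix double sums and the regret analysis of a second online problem. We give a short, self-contained proof that needs neither. Its potential is the log-determinant of the regularized scatter matrix of the gradients, which grows in each round exactly in the direction of the prediction error. The resulting bound is explicit and has no $\log T$ term. We also correct the curvature constant in the underlying regret inequality and show that the corrected value has the best possible order.**

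***Index Terms*—Online portfolio selection, optimistic follow-the-regularized-leader, variance bound, Welford's update.**

## I. Introduction

Online portfolio selection grew out of Kelly's work on the growth rate of wealth [1]. An investor rebalances among $N$ assets for $T$ periods and is judged by the regret, the shortfall in log wealth against the best constant rebalanced portfolio. Cover [2] attained regret $O(N\log T)$. For bounded gradients, logarithmic regret was later obtained by efficient leader-following and Newton methods [3], [4]. Hazan and Kale [5] then showed that, for Follow-the-Regularized-Leader, the horizon inside the logarithm can be replaced by the quadratic variation of the market data.

Optimistic algorithms exploit regular data by predicting the next gradient. Chiang et al. [6] used the most recent gradient, a choice that remains under active study [7]. Rakhlin and Sridharan [8] formulated Optimistic Follow-the-Regularized-Leader (OFTRL) for general predictions, including the running average. General regret inequalities for optimistic leaders appear in [9], [10].

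Shi and Palomar [11] built a strongly adaptive portfolio algorithm on OFTRL with the running average. Their main guarantee [11, Theorem 2] is

$$R_{[T]}=O\big(N\log(Q_{[T]}+\log T)\big), \tag{1}$$

where $Q_{[T]}$ is the variance of the gradients. Their proof, the only one we know, follows the scheme of [5] and accumulates the prediction errors in an auxiliary matrix. This matrix must then be compared with the curvature of the losses, and its trace with $Q_{[T]}$. These two comparisons take up most of the proof.

We use instead the scatter matrix of the gradients about their *current* mean, for which both comparisons hold by definition. Its increments are given by Welford's classical update [12], whose scalar form has also been used in online forecasting [13], [14]. The telescoping of optimal values [9] and of log-determinants [4] is standard. What we add is the choice of potential that joins these tools.

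This paper makes three contributions:

- We prove (1) for the same algorithm and assumptions, using only elementary calculus and linear algebra.
- We remove the $\log T$ term and make all constants explicit.
- We correct the constants of the intermediate inequality [11, Theorem 1] and show that a correction is necessary.

Section II fixes the notation. Section III and Appendix A contain the entire proof of (1). Section IV compares it with the earlier analysis, and Section V concludes.

## II. Preliminaries

This section recalls the problem and the algorithm. For a positive definite matrix $\mathbf A$, we write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$.

### A. Online Portfolio Selection

Let $\mathcal W\subset\mathbb R^N$ be a nonempty compact convex set. In period $t$, the investor chooses $\mathbf b_t\in\mathcal W$ and then observes a return vector $\mathbf r_t$ with $1+\mathbf r_t^\top\mathbf b>0$ on $\mathcal W$. The loss and the regret are

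$$f_t(\mathbf b)=-\log(1+\mathbf r_t^\top\mathbf b),\qquad R_{[T]}=\sum_{t=1}^T f_t(\mathbf b_t)-\min_{\mathbf b\in\mathcal W}\sum_{t=1}^T f_t(\mathbf b).$$

With $\mathbf g_t=\nabla f_t(\mathbf b_t)$ and $\bar{\mathbf g}=\frac1T\sum_{t=1}^T\mathbf g_t$, the variance of the gradients is

$$Q_{[T]}=\sum_{t=1}^T\|\mathbf g_t-\bar{\mathbf g}\|_2^2 .$$

### B. Optimistic Follow-the-Regularized-Leader

Fix $\beta>0$ (in [11], $\beta>1$). For $t\ge0$, let

$$F_t(\mathbf b)=\frac\beta2\|\mathbf b\|_2^2+\sum_{s=1}^t f_s(\mathbf b),\qquad F_t^\star=\min_{\mathbf b\in\mathcal W}F_t(\mathbf b).$$

Given a prediction $\mathbf m_t$ of $\mathbf g_t$, OFTRL plays

$$\mathbf b_t=\arg\min_{\mathbf b\in\mathcal W}\ F_{t-1}(\mathbf b)+\langle\mathbf m_t,\mathbf b\rangle. \tag{2}$$

We denote the prediction error by $\mathbf e_t=\mathbf g_t-\mathbf m_t$.

## III. Proposed Analysis

In this section, we first bound the regret by the prediction errors. We then sum these errors with a single potential.

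### A. OFTRL With Arbitrary Predictions

We work under the two assumptions of [11].

*Assumption 1:* $\|\nabla f_t(\mathbf b)\|_2\le G$ for every $t$ and every $\mathbf b\in\mathcal W$.

*Assumption 2:* The Euclidean diameter of $\mathcal W$ is at most $B$.

The regularizer enters through the constant $D=\max_{\mathcal W}\|\mathbf b\|_2^2-\min_{\mathcal W}\|\mathbf b\|_2^2$. On the simplex, $D=1-1/N\le B^2$. More generally, $D\le(1+B)^2$ whenever $\mathcal W$ contains the uniform portfolio, which is the starting point in [11].

*Theorem 1:* Let Assumptions 1 and 2 hold, and set $\alpha=(1+GB)^{-2}$ and $\mathbf A_t=\beta\mathbf I+\alpha\sum_{s=1}^t\mathbf g_s\mathbf g_s^\top$. For any predictions, OFTRL satisfies

$$R_{[T]}\le\frac12\sum_{t=1}^T\|\mathbf e_t\|_{\mathbf A_t^{-1}}^2+\frac\beta2D. \tag{3}$$

The proof, one Taylor expansion followed by a telescoping sum, is in Appendix A.

### B. OFTRL With a Horizon-Free Variance Bound

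Our main result concerns the running average.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $\mathbf m_1=\mathbf 0$ and $\mathbf m_{t+1}=\frac1t\sum_{s=1}^t\mathbf g_s$. With $\alpha=(1+GB)^{-2}$, OFTRL satisfies, for every $T\ge1$,

$$R_{[T]}\le\frac N\alpha\log\left(1+\frac{\alpha Q_{[T]}}{\beta N}\right)+\frac{G^2}{2\beta}+\frac\beta2D. \tag{4}$$

*Proof:* For $t\ge1$, center $\mathbf A_t$ at the current mean:

$$\mathbf C_t:=\mathbf A_t-\alpha t\,\mathbf m_{t+1}\mathbf m_{t+1}^\top=\beta\mathbf I+\alpha\sum_{s=1}^t(\mathbf g_s-\mathbf m_{t+1})(\mathbf g_s-\mathbf m_{t+1})^\top .$$

The first expression gives $\mathbf C_t\preceq\mathbf A_t$. The second gives $\mathbf C_t\succ0$, $\mathbf C_1=\beta\mathbf I$ and $\operatorname{tr}\mathbf C_T=\beta N+\alpha Q_{[T]}$.

Let $t\ge2$. Substituting $\mathbf g_t=\mathbf m_t+\mathbf e_t$ and $\mathbf m_{t+1}=\mathbf m_t+\mathbf e_t/t$ yields Welford's update:

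$$\mathbf C_t-\mathbf C_{t-1}=\alpha\left[\mathbf g_t\mathbf g_t^\top+(t-1)\mathbf m_t\mathbf m_t^\top-t\,\mathbf m_{t+1}\mathbf m_{t+1}^\top\right]=\alpha\,\frac{t-1}{t}\,\mathbf e_t\mathbf e_t^\top. \tag{5}$$

Therefore

$$\frac\alpha2\|\mathbf e_t\|_{\mathbf A_t^{-1}}^2\le\alpha\,\frac{t-1}{t}\|\mathbf e_t\|_{\mathbf C_t^{-1}}^2=1-\frac{\det\mathbf C_{t-1}}{\det\mathbf C_t}\le\log\frac{\det\mathbf C_t}{\det\mathbf C_{t-1}},$$

where the equality follows from (5) and $\det(\mathbf C-\mathbf v\mathbf v^\top)=(1-\|\mathbf v\|_{\mathbf C^{-1}}^2)\det\mathbf C$. Summing and applying the AM–GM inequality to the eigenvalues of $\mathbf C_T$, we get

$$\frac12\sum_{t=2}^T\|\mathbf e_t\|_{\mathbf A_t^{-1}}^2\le\frac1\alpha\log\frac{\det\mathbf C_T}{\beta^N}\le\frac N\alpha\log\left(1+\frac{\alpha Q_{[T]}}{\beta N}\right).$$

The term $t=1$ of (3) is at most $G^2/(2\beta)$, and (4) follows. □

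To recover (1), treat $G,B,D,\beta$ as constants and let $T\ge3$. Then $1+Q_{[T]}\le Q_{[T]}+\log T$, and the additive constants are absorbed because $\log(Q_{[T]}+\log T)\ge\log\log3>0$. Unlike (1), the bound (4) stays bounded as $T$ grows if the variance does. Since $Q_{[T]}\le TG^2$, it also gives the worst-case rate $O(N\log T)$.

The starting point is immaterial. Any $\mathbf b_1\in\mathcal W$ arises in (2) from $\mathbf m_1=-\beta\mathbf b_1$, which only changes the term $G^2/(2\beta)$ to $(G+\beta\|\mathbf b_1\|_2)^2/(2\beta)$. Likewise, an instance run on an interval $I$ satisfies (4) with the variance $Q_I$ of its own gradients. This sharpens the interval bound [11, Eq. (15)] used in the strongly adaptive framework.

## IV. Connection With the Earlier Analysis

This section explains which steps have disappeared and why our constants differ from those of [11]. Nothing in it is needed for Theorem 2.

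### A. Connection With the Auxiliary Lemmas

The proof in [11] takes the log-determinant of $\tilde{\mathbf A}_t=\beta\mathbf I+\alpha\sum_{s\le t}\mathbf e_s\mathbf e_s^\top$. In this matrix each gradient is centered at a different mean, whereas in $\mathbf C_t$ they all share one. Table I shows the effect.

**TABLE I. The two potentials compared**

| Step | With $\tilde{\mathbf A}_t$ [11] | With $\mathbf C_t$ |
|---|---|---|
| Rank-one increments | By definition | The identity (5) |
| Comparison with $\mathbf A_t$ | $\tilde{\mathbf A}_t\preceq8\mathbf A_t$, by expanding and estimating double sums (Lemma 1) | $\mathbf C_t\preceq\mathbf A_t$, by definition |
| Comparison of the trace with $Q_{[T]}$ | Up to $O(\log T)$, by a second regret analysis (Lemma 3) | Exact, by definition |

Although we use neither lemma, estimates of both kinds follow from (5). Summing it gives $\alpha\sum_{s=2}^t\mathbf e_s\mathbf e_s^\top\preceq2(\mathbf C_t-\beta\mathbf I)$, and hence

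$$\sum_{s=1}^t\mathbf e_s\mathbf e_s^\top\preceq3\sum_{s=1}^t\mathbf g_s\mathbf g_s^\top,\qquad\sum_{t=1}^T\|\mathbf e_t\|_2^2\le G^2+2Q_{[T]}.$$

### B. Connection With the Published Constants

Theorem 1 of [11] states (3) with $\alpha=1/(8GB)$ and with $B^2$ in place of $D$. On the simplex, our Theorem 1 implies that statement when $3-2\sqrt2\le GB\le3+2\sqrt2$, since then $(1+GB)^2\le8GB$. We do not claim it elsewhere, and in general both constants must change. The statement (1) specifies neither constant and is unaffected.

The value $1/(8GB)$ is justified in [11] by exp-concavity. At the point $\mathbf b_t$, however, exp-concavity supplies curvature in terms of $\nabla f_s(\mathbf b_t)$, while $\mathbf A_t$ is built from $\nabla f_s(\mathbf b_s)$. The next result limits the admissible values.

*Proposition 3:* Let $N=1$, $\mathcal W=[0,1]$ and $\beta=2$, so that $B=D=1$. Fix $G,\alpha>0$. Suppose that (3) holds with this $\alpha$ for all horizons, all predictions and all returns satisfying Assumption 1. Then $\alpha\le1$. If $G\ge40$, then also $\alpha\le800/G^2$.

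Appendix B gives the proof. Thus $\alpha=1/(8GB)$ fails in this setting when $GB<1/8$ or $GB>6400$, and the value $(1+GB)^{-2}$ in Theorem 1 is optimal up to an absolute factor.

The dependence on $D$ is also needed for general feasible sets. Take $\mathcal W=[M,M+1]\times\{M\}$ with $M\ge T/\beta$, and $\mathbf r_t=(\frac12,-\frac12)^\top$, so that the assumptions hold with $G=B=1$. By induction, OFTRL with the running average stays at $(M,M)$, because the derivative of its objective in the first coordinate there is at least $\beta M-t/2>0$. Hence $Q_{[T]}=0$, while $R_{[T]}=T\log\frac32$.

## V. Conclusion and Future Directions

Centering the curvature matrix at the current mean gradient reduces the variance bound for OFTRL to one rank-one identity and a telescoping sum. It also removes the horizon from the bound.

Weighted means obey a similar identity, so the same potential may be useful for predictors with fading memory. Since Proposition 3 concerns arbitrary predictions, it also remains to determine whether the factor $(1+GB)^2$ in (4) can be reduced for the running average.

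## Appendix

### A. Proof of Theorem 1

For $\mathbf b\in\mathcal W$, the formula $\mathbf g_s=-\mathbf r_s/(1+\mathbf r_s^\top\mathbf b_s)$ gives

$$0<\frac{1+\mathbf r_s^\top\mathbf b}{1+\mathbf r_s^\top\mathbf b_s}=1-\langle\mathbf g_s,\mathbf b-\mathbf b_s\rangle\le1+GB.$$

Hence $\nabla^2f_s(\mathbf b)=\mathbf r_s\mathbf r_s^\top/(1+\mathbf r_s^\top\mathbf b)^2\succeq\alpha\,\mathbf g_s\mathbf g_s^\top$, and so $\nabla^2F_t\succeq\mathbf A_t$ on $\mathcal W$.

The objective in (2) has gradient $\nabla F_t(\mathbf b_t)-\mathbf e_t$ at its minimizer $\mathbf b_t$. Thus $\langle\nabla F_t(\mathbf b_t)-\mathbf e_t,\mathbf b-\mathbf b_t\rangle\ge0$ for all $\mathbf b\in\mathcal W$. Taylor's theorem and completion of the square now give

$$F_t(\mathbf b)-F_t(\mathbf b_t)\ge\langle\mathbf e_t,\mathbf b-\mathbf b_t\rangle+\frac12\|\mathbf b-\mathbf b_t\|_{\mathbf A_t}^2\ge-\frac12\|\mathbf e_t\|_{\mathbf A_t^{-1}}^2 .$$

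Minimizing over $\mathbf b$ and using $F_{t-1}(\mathbf b_t)\ge F_{t-1}^\star$, we obtain

$$f_t(\mathbf b_t)=F_t(\mathbf b_t)-F_{t-1}(\mathbf b_t)\le F_t^\star-F_{t-1}^\star+\frac12\|\mathbf e_t\|_{\mathbf A_t^{-1}}^2 .$$

Summing over $t$ proves (3), since $F_T^\star-F_0^\star\le\sum_{t=1}^Tf_t(\mathbf b)+\frac\beta2D$ for every $\mathbf b\in\mathcal W$. □

### B. Proof of Proposition 3

*a) The bound $\alpha\le1$:* Let $\epsilon=G/(1+G)$ and $m_t=0$. Take $r_t=\epsilon$ for odd $t$ and $r_t=-\epsilon$ for even $t$, with $T$ even. Assumption 1 holds because $\epsilon/(1-\epsilon)=G$.

The total loss of $b$ over the first $2k$ rounds is $-k\log(1-\epsilon^2b^2)\ge0$. Hence $b_{2k+1}=0$, and the best fixed portfolio has loss $0$. The minimizer $b_{2k+2}$ of $F_{2k+1}$ is interior, so $y_k=\epsilon b_{2k+2}$ satisfies

$$\frac{2y_k}{\epsilon^2}+\frac{2ky_k}{1-y_k^2}=\frac1{1+y_k}.$$

This forces $y_k\to0$ and then $y_k\sim1/(2k)$. Consequently,

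$$R_{[T]}=-\sum_{0\le k<T/2}\log(1-y_k)\sim\tfrac12\log T.$$

On the other hand, $g_t^2\to\epsilon^2$, so $e_t^2/A_t\sim1/(\alpha t)$. The right side of (3) is therefore asymptotic to $\frac1{2\alpha}\log T$, which requires $\alpha\le1$.

*b) The bound $\alpha\le800/G^2$:* Let $G\ge40$ and $T=2n+2$. Use the returns

$$\underbrace{-\tfrac Gn,\dots,-\tfrac Gn}_{n\text{ rounds}},\quad G,\quad\underbrace{\tfrac{G+2}n,\dots,\tfrac{G+2}n}_{n\text{ rounds}},\quad-\tfrac{39}{40},$$

which satisfy Assumption 1 for large $n$. Set $m_{n+1}=-G$ and all other predictions to zero.

Since $F_n'(0)=G$, we have $b_{n+1}=0$, $g_{n+1}=-G$ and $e_{n+1}=0$. The point $0$ also minimizes $F_n$, so every $b_t$ minimizes $F_{t-1}$. It follows that $f_t(b_t)\ge F_t^\star-F_{t-1}^\star$, and $F_0^\star=0$ gives $\sum_{t<T}f_t(b_t)\ge F_{T-1}^\star$.

As $n\to\infty$, the sum $\sum_{t<T}f_t(b)$ converges on $[0,1]$, together with its derivative, to $-2b-\log(1+Gb)$. Thus $F_{T-1}'(1)\to-G/(1+G)<0$, and $b_T=1$ for large $n$. The total loss of OFTRL is then at least

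$$F_{T-1}(1)+f_T(1)=-1-\log(1+G)+\log40+o(1).$$

The fixed portfolio $b=\frac12$ has total loss

$$-1-\log(1+G/2)+\log\tfrac{80}{41}+o(1)\le-1-\log(1+G)+\log4+o(1).$$

Hence $R_{[T]}\ge\log10-o(1)$.

On the right side of (3), the $2n$ rounds with small returns contribute $O(1/n)$, and round $n+1$ contributes nothing. The last round contributes at most $800/(\alpha G^2)$, because $e_T=39$ and $A_T\ge\alpha G^2$. Letting $n\to\infty$ gives $2<\log10\le1+800/(\alpha G^2)$, as required. □
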